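# Nonparametric Factor Analysis with n + 2 Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

The identifiability theory for continuous latent vectors under general, latent-dependent noise rests on the injectivity of two integral operators. In standard models this takes $2n+1$ scalar measurements of an $n$-dimensional latent vector. We show that $n+2$ are enough, without any injectivity assumption, when each noise distribution has isolated singular points such as kinks, jumps, support endpoints or atoms. Away from these points, the noise density is an arbitrary smooth function that may change with the latent value. The latent dimension, the latent distribution and all noise distributions are then identified under a three-indicator rule on how the singular points move. For scalar measurements, the rule is necessary as well as sufficient for a given embedding. It holds generically with $n+2$ measurements and never with fewer. For vector measurements, three views of dimension $d$ identify up to $2d-1$ latent dimensions, so no view has to be injective. We also treat additional additive noise of arbitrary unknown law, obtain component-wise identifiability under conditionally dependent noise, and give an estimator with a polynomial rate.

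## 1 Introduction

How many measurements are needed to recover $n$ hidden factors? The question is as old as factor analysis, and its answer determines which studies can support claims about latent variables.

The linear Gaussian case is well understood. Anderson and Rubin (1956, Section 5) gave a sufficient condition that needs $m\ge 2n+1$ measurements. They also gave a necessary one: every nonzero combination of the columns of the loading matrix must have at least three nonzero entries. The generic threshold lies between the two, at the Ledermann bound $(m-n)^2=m+n$ (Ledermann, 1937; Bekker and ten Berge, 1997). For discrete latent variables, the main tool is the theorem of Kruskal (1977), which needs no view of full rank (Allman et al., 2009).

Much less is known for continuous latent vectors with nonparametric noise. Zheng et al. (2025) study $X=F(Z,\epsilon)$, where the noise may be nonadditive and may depend on $Z$. Following Hu and Schennach (2008), they split $X$ into three conditionally independent groups and assume that two integral operators are injective. In standard models, two of the groups then need $n$ coordinates each. Li et al. (2026) allow small violations of conditional independence, assuming operators that are bounded below. Hu (2025) states the extension of Kruskal's theorem to continuous latent variables as an open question. He removes injectivity for linear models with independent factors, while his nonlinear result keeps one view of full rank.

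Two other works avoid injectivity in special settings. Gassiat et al. (2022) handle unknown noise that is additive and independent of the signal. Closest to this paper, D'Haultfœuille and Février (2015) identify a scalar latent variable when the supports of its measurements move with it.

We show that a latent vector of any dimension can be identified from moving singular points, whether or not they lie on the boundary of the support. The singular points of $n+1$ scalar measurements trace a hypersurface in $\mathbb R^{n+1}$, and averaging over $Z$ cannot smooth the distribution across it. A test function that oscillates across the hypersurface at one point therefore responds to a single latent value. Weighting by this function acts like conditioning on $Z=z$, which reveals the whole conditional law of one more measurement. Such test functions, called wave packets, are standard in microlocal analysis (Córdoba and Fefferman, 1978; see Caro and Meroño, 2019, for their use in recovering symbols).

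As a result, the *necessary* condition of Anderson and Rubin, together with a global counterpart, becomes *sufficient* in a nonlinear model with nonparametric noise (Theorem 1). We prove a matching converse (Theorem 2) and show that the threshold is $m=n+2$ (Theorem 3). For $n\ge2$, this is fewer measurements than the linear Gaussian model needs. The same theorems give a Kruskal-type result without injective views for this class of noise.

## 2 Preliminary

We observe $m\ge2$ views
$$X_j=F_j(Z,\epsilon_j)\in\mathbb R^{d_j},\qquad j\in[m]=\{1,\dots,m\},$$
and put $D=\sum_jd_j$. The noise may depend on $Z$, and $F_j$ need not be invertible. We work with the conditional laws $P_j(\cdot\mid z)$ of $X_j$ given $Z=z$, which we take to be weakly continuous in $z$.

The latent space $\mathcal Z$ is a smooth manifold of dimension $n\ge1$, possibly with boundary or corners. Examples are $\mathbb R^n$, a cube and a sphere. The law $\mu$ of $Z$ has a density $p_Z$ in local coordinates, continuous and positive on the interior. The components of $Z$ may be dependent. A model is $\theta=(\mathcal Z,\mu,P_1,\dots,P_m)$, and all of its parts, including $n$, are unknown.

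**Technical Notations.** For $I\subseteq[m]$, a subscript $I$ selects the views in $I$, and $-i$ stands for $[m]\setminus\{i\}$. A vector $\xi=(\xi_j)_{j\in I}$ is *full* if every block $\xi_j\in\mathbb R^{d_j}$ is nonzero. Distances between nearby latent points are taken in a fixed chart. A map is *proper* if preimages of compact sets are compact. We write $O(\lambda^{-\infty})$ for a quantity that is $O(\lambda^{-k})$ for every $k$. Hats mark a second model.

## 3 Identifiability Theory

We first identify the joint distribution of $(X,Z)$ and determine how many measurements this takes (Section 3.1). We then turn to individual latent components (Section 3.2).

### 3.1 Distribution Identifiability

**Assumption 1.** The views $X_1,\dots,X_m$ are independent given $Z$.

Coordinates within one view may be dependent. The next assumption describes the noise.

**Assumption 2** (Isolated singularities). For each $j$ there is a finite, nonempty family of smooth maps $s:\mathcal Z\to\mathbb R^{d_j}$, with distinct values at every $z$. Writing $S_j(z)$ for the set of these values, the following hold.

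i. Off $S_j(z)$, the law $P_j(\cdot\mid z)$ has a smooth density $p_j(\cdot\mid z)$. There is $\nu\ge0$ such that, for every multi-index $\alpha$ and every $R$,
$$|\partial_x^\alpha p_j(x\mid z)|\le C_{\alpha,R}(z)\,\min\{1,\operatorname{dist}(x,S_j(z))\}^{-\nu-|\alpha|}\quad\text{for }|x|\le R,$$
with $\mathbb E\,C_{\alpha,R}(Z)<\infty$.

ii. For each map $s$ and interior point $z_0$, there is $\chi\in C_c^\infty$, equal to $1$ near $0$, such that the support of $\chi(\cdot-s(z_0))$ contains no other point of $S_j(z_0)$ and
$$a(z,t)=\int\chi(x-s(z))\,e^{\mathrm it\cdot(x-s(z))}\,P_j(dx\mid z)$$
has two properties. First, $|a(z_0,t)|\ge|t|^{-\beta}$ for some $\beta$ and all large $|t|$. Second, $a(z,t')/a(z_0,t)\to1$ as $|t|\to\infty$, uniformly over $|z-z_0|\le|t|^{-1/2}$ and $|t'-t|\le|t|^{3/4}$.

iii. Call $f=(f_1,\dots,f_m)$ a *branch* if each $f_j$ is one of the maps for view $j$. For every branch and every $i$, the map $f_{-i}$ is proper.

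Part ii is a local version of the ordinary smoothness used in deconvolution (Fan, 1991). To see its scope, put $e=x-s(z)$ and suppose that a scalar density near $e=0$ has the form
$$c_+(z,e)\,e_+^{\,b(z)-1}+c_-(z,e)\,e_-^{\,b(z)-1}+c_0(z,e).$$
Here $c_\pm$, $c_0$ and $b>0$ are smooth, and $e_\pm^{\,b-1}=|e|^{b-1}\mathbf 1\{\pm e>0\}$. The endpoint expansion of Fourier integrals (Erdélyi, 1956, Section 2.8) gives, as $t\to+\infty$ and locally uniformly in $z$,
$$a(z,t)=\Gamma(b)\,t^{-b}\big[c_+(z,0)e^{\mathrm i\pi b/2}+c_-(z,0)e^{-\mathrm i\pi b/2}+o(1)\big].$$
Part ii holds whenever the leading coefficient is nonzero.

This covers Laplace, asymmetric Laplace, uniform, triangular, exponential, gamma, beta, Pareto and truncated normal noise, with all parameters depending smoothly on $z$. Atoms are covered as well, as are the multivariate densities proportional to $e^{-|M(z)e|}$ with $M$ smooth and invertible. Away from $S_j(z)$ the shape of the density is free, so each $P_j$ contains an unknown function of $n+d_j$ variables. Part iii is automatic when $\mathcal Z$ is compact.

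When each view has one singular point, there is a single branch $f$, and $f(Z)$ plays the role of the noiseless signal. Uniform noise has two singular points and gives several branches. In general we write $J_I$ for the Jacobian of $f_I$, and set
$$S_I(z)=\prod_{j\in I}S_j(z),\qquad \Sigma_I=\bigcup_{z\in\mathcal Z}S_I(z).$$
The subscript is omitted when $I=[m]$.

**Definition 1.** A set of views $I$ *overdetermines* an interior point $z$ if, for every branch $f$:

(a) $\operatorname{rank}J_I(z)=n$, and $\operatorname{rank}J_{I\setminus\{j\}}(z)>n-d_j$ for every $j\in I$;

(b) $f_I(z)\notin S_I(z')$ for every $z'\ne z$.

The point $z$ is *regular* if $[m]\setminus\{i\}$ overdetermines it for every $i$.

**Assumption 3** (Three-indicator rule). The regular points are dense in $\mathcal Z$.

For scalar views and a single branch, $z$ is regular exactly when two things hold. Every nonzero latent direction at $z$ moves at least three of $f_1,\dots,f_m$, and every other latent value differs from $z$ in at least two of them. For $f(z)=\Lambda z$, this is the necessary condition of Anderson and Rubin. No measurement has to be a pure indicator of one factor.

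**Theorem 1.** *Let $\theta$ and $\hat\theta$ satisfy Assumptions 1–3 and give the same law of $X$. Then $n=\hat n$, and there is a diffeomorphism $h:\mathcal Z^\circ\to\hat{\mathcal Z}^\circ$ between dense open subsets that carries $\mu|_{\mathcal Z^\circ}$ to $\hat\mu|_{\hat{\mathcal Z}^\circ}$ and satisfies*
$$\hat P_j(\cdot\mid h(z))=P_j(\cdot\mid z)\quad\text{for all }j.$$
*Moreover, $(X,h(Z))$ and $(X,\hat Z)$ have the same law in each of the following cases.*

*i. Almost every point is regular in both models. Then $\mathcal Z^\circ$ and $\hat{\mathcal Z}^\circ$ have probability one.*

*ii. In both models, the branches are immersions and $z\mapsto S(z)$ is injective. Then $h$ extends to a diffeomorphism $\mathcal Z\to\hat{\mathcal Z}$.*

Appendix A.2 gives the proof, which is constructive. Fix a smooth function $B$ supported in the unit ball, with $0\le B\le1$ and $B(0)=1$. Define the wave packet
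$$\psi_\lambda^{y,\xi}(x)=B\Big(\frac{x-y}{r}\Big)e^{\mathrm i\lambda\xi\cdot(x-y)},\qquad r=\lambda^{-2/3}.\tag{1}$$
Let $z$ be regular, let $y=f_{-i}(z)$, and let $\xi$ be a full vector normal to $\Sigma_{-i}$ at $y$. Then, for every bounded continuous $g$,
$$\mathbb E[g(X_i)\mid Z=z]=\lim_{\lambda\to\infty}\frac{\mathbb E\big[g(X_i)\,\psi_\lambda^{y,\xi}(X_{-i})\big]}{\mathbb E\big[\psi_\lambda^{y,\xi}(X_{-i})\big]}.\tag{2}$$
The set $\Sigma_{-i}$ is itself determined by the data, since the denominator decays polynomially at these points and faster than every power off $\Sigma_{-i}$.

Formula (2) uses no singularity of $X_i$. It therefore also identifies the weakly continuous conditional law of any further variable that is independent of $X$ given $Z$, such as a binary outcome or a heteroscedastic Gaussian measurement.

Assumption 3 concerns only the branches. The next theorem shows that when it fails, identification fails even if $f$ is known and the true noise is additive and independent.

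**Theorem 2.** *Let all views have the same dimension $d$. Let $f:\mathcal Z\to\mathbb R^{md}$ be a smooth embedding with every $f_{-i}$ proper, and suppose that $f$ violates Assumption 3. Let $p_Z$ be any smooth positive density, and let*
$$X_j=f_j(Z)+\epsilon_j,$$
*where $Z,\epsilon_1,\dots,\epsilon_m$ are independent and each $\epsilon_j$ has density $q(e)\propto e^{-|e|}$. Then there is another model satisfying Assumptions 1 and 2, with the same $\mathcal Z$, the same single branch $f$ and the same law of $X$, in which $f(Z)$ has a different law.*

See Appendix A.3 for the construction. Thus, for views of equal dimension, **the models with a given embedding $f$ are identifiable if and only if $f$ satisfies the three-indicator rule.** It remains to count measurements.

**Theorem 3.** *A regular point can exist only if*
$$D-\max_jd_j\ \ge\ n+1.\tag{3}$$
*Conversely, suppose that (3) holds, that $\mathcal Z\subset\mathbb R^n$ is compact, and that $\theta$ satisfies Assumptions 1 and 2. For Lebesgue-almost every $\Lambda\in\mathbb R^{D\times n}$, the model for $X+\Lambda Z$ satisfies Assumptions 1–3, and almost every point is regular.*

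This is proved in Appendix A.4. For scalar measurements, (3) reads $m\ge n+2$. As an example on $\mathbb R^n$, take
$$X_j=\sum_{k=1}^n j^{\,k-1}Z_k+\sigma_j(Z)\,\epsilon_j,\qquad j=1,\dots,n+2,$$
with independent Laplace variables $\epsilon_j$ and smooth $\sigma_j$ bounded away from $0$ and $\infty$. Any $n$ rows of the loading matrix are independent, so every point is regular. Theorem 1 applies without knowledge of the linearity or of the Laplace form.

For three views of dimension $d$, condition (3) reads $n\le2d-1$. Kruskal's count, which Hu (2025) obtains for linear models with independent factors, gives $n\le 3d/2-1$. If $d<n$ and a view depends on $Z$ only through $f_j(Z)$, its operator is not injective, so Theorem 1 covers models with no injective view.

Some condition like Assumption 2 is unavoidable. For $n\ge2$, the linear Gaussian model with $m=n+2$ violates the Ledermann bound and is generically unidentified. Smooth noise can, however, be added on top of a bounded model.

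**Theorem 4.** *Let $X_j=Y_j+\eta_j$, where $\eta_1,\dots,\eta_m$ and $(Y,Z)$ are mutually independent and the laws of the $\eta_j$ are arbitrary. Suppose that:*

*i. $Y$ is bounded, and the model for $(Y,Z)$ satisfies Assumptions 1–3;*

*ii. there are no $j$ and $t\in\mathbb C^{d_j}$ such that $\mathbb E[e^{\mathrm it\cdot Y_j}\mid Z=z]=0$ for all $z$.*

*If two such models give the same law of $X$, then $\hat Y\overset d=Y+c$ and $\hat\eta\overset d=\eta-c$ for some $c\in\mathbb R^D$. Hence Theorem 1 applies to $Y+c$ and $\hat Y$.*

The proof, in Appendix A.5, combines (2) with the entire-function argument of Gassiat et al. (2022). Condition ii prevents $Y_j$ from containing a nondegenerate additive noise term independent of everything else. It holds for $Y_j=f_j(Z)$. It also holds for $Y_j=f_j(Z)+\sigma_j(Z)\epsilon_j$ with uniform or beta $\epsilon_j$, when $\sigma_j>0$ is nonconstant and $\mathcal Z$ is connected. The term $\eta_j$ may be Gaussian or Cauchy, in which case the observed density has no singularity at all.

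### 3.2 Identifiability of Latent Variables

Theorem 1 leaves a change of latent coordinates undetermined. Removing it requires more structure, as in nonlinear ICA. For this purpose it is enough to recover $f$ and the ratios of latent densities across environments. This needs one measurement fewer, and it does not need conditional independence.

Call a function $w(x,z)$ *admissible* if all its $x$-derivatives, including $w$ itself, are jointly continuous and are bounded on $K\times\mathcal Z$ for each compact $K$. We replace Assumption 1 by
$$P(dx\mid z)=w(x,z)\prod_jP_j(dx_j\mid z),\tag{4}$$
where $w$ is unknown, positive and admissible. The dependence that $w$ creates need not be small.

**Theorem 5.** *Consider two models of the form (4). Each has latent densities $p(z\mid u)$ for environments $u=0,\dots,k$, and a law $P(dx\mid z)$ that does not depend on $u$. In both models, suppose that Assumption 2(i, ii) holds in every environment, that the only branch is a proper embedding, and that $[m]$ overdetermines a dense set of points.*

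*If the models give the same law of $X$ in every environment, there is a diffeomorphism $h:\mathcal Z\to\hat{\mathcal Z}$ such that $f=\hat f\circ h$ and, on the interior,*
$$\frac{p(z\mid u)}{p(z\mid 0)}=\frac{\hat p(h(z)\mid u)}{\hat p(h(z)\mid 0)}.\tag{5}$$
*Suppose further that $\mathcal Z=\hat{\mathcal Z}=\mathbb R^n$, that $k=2n$, and that:*

*i. in both models, the latent densities are smooth and factorize over components;*

*ii. (Distributional Variability) with $\ell_{iu}=\log p_i(\cdot\mid u)-\log p_i(\cdot\mid0)$, the vectors $\big(\ell_{iu}'(z_i),\ell_{iu}''(z_i)\big)_{i=1}^n$, $u=1,\dots,2n$, are linearly independent at every $z$.*

*Then $h$ is a permutation composed with component-wise invertible functions.*

Appendix A.6 contains the proof. Condition ii and the differentiation argument that uses it come from Hyvärinen et al. (2019) and also appear in Zheng et al. (2025). The new part is the derivation of $f=\hat f\circ h$ and (5) under unknown, nonadditive and dependent noise.

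For scalar views, the overdetermination hypothesis says that every latent direction moves at least two measurements, which is possible with $m=n+1$. A single environment already gives $J_f=J_{\hat f}J_h$, the identity from which structural sparsity arguments start (Zheng et al., 2022). Theorem 5 does not identify the noise. When Assumptions 1–3 also hold, Theorem 1 identifies it with the same $h$.

## 4 Estimation

Formula (2) has a direct sample version. Let $\mathbb E_N$ denote the average over $N$ independent observations, and put $\tau=(\log N)/\sqrt N$. Fix a view $i$, a closed ball $K$, a compact set $\Xi$ of full vectors and a constant $M>0$. Estimate $\Sigma_{-i}$ by
$$\widetilde\Sigma=\Big\{y\in K:\max_{\xi\in\Xi}\big|\mathbb E_N\psi_\lambda^{y,\xi}(X_{-i})\big|>\tau\Big\}.$$
Given a query point $x$, choose $(y,\xi)$ to maximize $|\mathbb E_N\psi_\lambda^{y,\xi}(X_{-i})|$ over $|y-x|\le Mr$ and $\xi\in\Xi$. Then set
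$$\widetilde g(x)=\frac{\mathbb E_N[g(X_i)\psi_\lambda^{y,\xi}(X_{-i})]}{\mathbb E_N[\psi_\lambda^{y,\xi}(X_{-i})]}.$$

**Theorem 6.** *Let Assumptions 1 and 2 hold. Let $z_0$ be regular, let $f$ be a branch, and let $y_0=f_{-i}(z_0)$ lie in the interior of $K$. Suppose that:*

*i. $\Xi$ contains a vector normal to $\Sigma_{-i}$ at $y_0$;*

*ii. for $j\neq i$, the transform in Assumption 2(ii) at $f_j$ satisfies $|a_j(z_0,t)|\asymp|t|^{-\beta_j}$ as $|t|\to\infty$;*

*iii. $g$ is bounded, and $z\mapsto\mathbb E[g(X_i)\mid Z=z]$ is Lipschitz at $z_0$.*

*Take $r=\tau^{1/\gamma}$ and $\lambda=r^{-3/2}$, for any $\gamma\ge n+1+\frac32\sum_{j\ne i}\beta_j$. With probability tending to one, $\widetilde\Sigma$ contains $y_0$, every point of $\widetilde\Sigma$ is within $2\sqrt m\,r$ of $\Sigma_{-i}$, and*
$$\sup_{|x-y_0|\le Mr}\big|\widetilde g(x)-\mathbb E[g(X_i)\mid Z=z_0]\big|\le C\Big(\frac{\log N}{\sqrt N}\Big)^{1/\gamma}.$$

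We prove this in Appendix A.7. The estimator inverts no operator, and its bandwidth needs only upper bounds on $n$ and the $\beta_j$. We do not claim that the exponent is optimal.

## 5 Conclusion

For noise with isolated singularities, $n+2$ scalar measurements are necessary and generically sufficient for nonparametric factor analysis, and the three-indicator rule decides which embeddings are identifiable. The conditional law of each measurement is a limit of ratios of observable moments.

Three questions remain open here. Models in which every view has only smooth latent-dependent noise are not covered, apart from those in Theorem 4. The converse is proved only for views of equal dimension. The optimal estimation rate is unknown.

## References

Allman, E. S., Matias, C., and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37.

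Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis. *Proceedings of the Third Berkeley Symposium*, 5.

Bekker, P. A. and ten Berge, J. M. F. (1997). Generic global identification in factor analysis. *Linear Algebra and its Applications*, 264.

Caro, P. and Meroño, C. J. (2019). The observational limit of wave packets with noisy measurements. arXiv:1909.11394.

Córdoba, A. and Fefferman, C. (1978). Wave packets and Fourier integral operators. *Communications in Partial Differential Equations*, 3.

D'Haultfœuille, X. and Février, P. (2015). Identification of mixture models using support variations. *Journal of Econometrics*, 189.

Erdélyi, A. (1956). *Asymptotic Expansions*. Dover.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics*, 19.

Gassiat, É., Le Corff, S., and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Annals of Statistics*, 50.

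Hu, Y. (2025). Identification of multivariate measurement error models. arXiv:2512.02970.

Hu, Y. and Schennach, S. M. (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica*, 76.

Hyvärinen, A., Sasaki, H., and Turner, R. (2019). Nonlinear ICA using auxiliary variables and generalized contrastive learning. *AISTATS*.

Kruskal, J. B. (1977). Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra and its Applications*, 18.

Ledermann, W. (1937). On the rank of the reduced correlational matrix in multiple-factor analysis. *Psychometrika*, 2.

Li, Y., Zheng, Y., Chen, Z., Zhang, K., and Huang, H. (2026). Towards identifiable representations under misspecified structure. arXiv:2609.33273.

Zheng, Y., Liu, Y., Yao, J., Hu, Y., and Zhang, K. (2025). Nonparametric factor analysis and beyond. *AISTATS*.

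Zheng, Y., Ng, I., and Zhang, K. (2022). On the identifiability of nonlinear ICA: sparsity and beyond. *NeurIPS*.

## Appendix A: Proofs

### A.1 Three lemmas

In this subsection, Assumptions 1 and 2(i, ii) hold, and $I$ is a set of views such that $f_I$ is proper for every branch. In particular, $\Sigma_I$ is closed. Under Assumption 2(iii), this includes $I=[m]$ and $I=[m]\setminus\{i\}$. Note also that $[m]$ overdetermines every regular point.

**Lemma 1.** *Suppose that $I$ overdetermines $z_0$, and let $f$ be a branch.*

*(a) There is a full vector $\xi$ with $\xi^\top J_I(z_0)=0$.*

*(b) There are $C,\delta>0$ such that, if $y\in S_I(z)$ and $|y-f_I(z_0)|<\delta$, then $y=f_I(z)$ and $|z-z_0|\le C|y-f_I(z_0)|$.*

*(c) $I$ overdetermines all points near $z_0$. Near $f_I(z_0)$, the set $\Sigma_I$ is the embedded image under $f_I$ of a neighborhood of $z_0$.*

*Proof.* (a) Put $d_I=\sum_{j\in I}d_j$. The left kernel of $J_I(z_0)$ has dimension $d_I-n$. Its subspace $\{\xi_j=0\}$ has dimension
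$$d_I-d_j-\operatorname{rank}J_{I\setminus\{j\}}(z_0)<d_I-n.$$
Finitely many proper subspaces cannot cover the kernel.

(b) Suppose that $f'_I(z_k)\to f_I(z_0)$ for some branch $f'$. By properness, $(z_k)$ is relatively compact. Every limit point $z$ has $f_I(z_0)=f'_I(z)\in S_I(z)$, so $z=z_0$. Since the singular points of each view are distinct at $z_0$, the maps $f'_I$ and $f_I$ coincide. There are finitely many branches, so for small $\delta$ we have $y=f_I(z)$ with $z$ in any prescribed neighborhood of $z_0$. Finally, $f_I$ is a bi-Lipschitz embedding near $z_0$, because $J_I(z_0)$ has rank $n$.

(c) The rank conditions are open. The remaining claims follow from (b), applied to each branch, and the local injectivity of $f_I$. ∎

For an admissible function $w(x_I,z)$, define
$$T(z)=\int w(x,z)\,\psi_\lambda^{y,\xi}(x)\prod_{j\in I}P_j(dx_j\mid z),\qquad Q_\lambda(y)=\{z:\operatorname{dist}(y_j,S_j(z))<2r\ \text{ for all }j\in I\}.$$

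**Lemma 2.** *The following hold uniformly for $y$ in a bounded set and $\xi$ in a compact set of full vectors.*

*(a) $\int_{\mathcal Z\setminus Q_\lambda(y)}|T|\,d\mu=O(\lambda^{-\infty})$.*

*(b) Fix an interior point $z_0$, a branch $f$ and a constant $C$. Let $a_j$ be the transform attached to $f_j$, and put $A_\lambda=\prod_{j\in I}a_j(z_0,\lambda\xi_j)$. Then $|A_\lambda|$ is bounded below by a power of $\lambda$. Uniformly over $|z-z_0|\le Cr$ and $|y-f_I(z_0)|\le Cr$,*
$$T(z)=A_\lambda\big[\,w(f_I(z),z)\,\psi_\lambda^{y,\xi}(f_I(z))+o(1)\big].\tag{6}$$

*Proof.* (a) If $z\notin Q_\lambda(y)$, some $j$ has $\operatorname{dist}(y_j,S_j(z))\ge2r$. On the support of the packet, $x_j$ is then at distance at least $r$ from $S_j(z)$. Fix the other blocks and integrate by parts $k$ times in $x_j$, in the direction $\xi_j$. Each step gains a factor $O(\lambda^{-1})$. By Assumption 2(i), the $k$-th derivatives of $B((x-y)/r)\,w\,p_j$ are at most $C_k(z)r^{-\nu-k}$, with $C_k$ integrable. Hence, after enlarging $C_k$,
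$$|T(z)|\le C_k(z)\,r^{-\nu}(\lambda r)^{-k}.$$
Since $\lambda r=\lambda^{1/3}$ and $k$ is arbitrary, the claim follows.

(b) The lower bound on $|A_\lambda|$ is part of Assumption 2(ii). The functions $v\mapsto B(v)w(y+rv,z)$ are supported in the unit ball, and each of their derivatives is uniformly bounded. Thus
$$B(v)w(y+rv,z)=\int\widetilde B(\sigma)e^{\mathrm i\sigma\cdot v}\,d\sigma,\qquad|\widetilde B(\sigma)|\le C_k(1+|\sigma|)^{-k}\ \text{ for all }k.$$
For large $\lambda$, every cutoff $\chi_j(x_j-f_j(z))$ equals $1$ on the support of the packet. Insert these cutoffs and apply Fubini's theorem. With $t=\lambda\xi+\sigma/r$, this gives
$$T(z)=\int\widetilde B(\sigma)\,e^{\mathrm it\cdot(f_I(z)-y)}\prod_{j\in I}a_j(z,t_j)\,d\sigma.$$
If $|\sigma|\le\lambda^{1/24}$, then for large $\lambda$
$$|t_j-\lambda\xi_j|\le\lambda^{17/24}\le|\lambda\xi_j|^{3/4},\qquad|z-z_0|\le C\lambda^{-2/3}\le|\lambda\xi_j|^{-1/2}.$$
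On this range, the product equals $A_\lambda(1+o(1))$ by Assumption 2(ii). The range $|\sigma|>\lambda^{1/24}$ contributes $O(\lambda^{-\infty})=o(|A_\lambda|)$, because the $a_j$ are bounded. We may therefore replace the product by $A_\lambda$ throughout, with error $o(|A_\lambda|)$. Fourier inversion gives (6). ∎

**Lemma 3.** *Suppose that $I$ overdetermines $z_0$. Let $y=f_I(z_0)$, and let $\xi$ be full with $\xi^\top J_I(z_0)=0$. For every admissible $w$,*
$$\frac{\mathbb E\big[w(X_I,Z)\,\psi_\lambda^{y,\xi}(X_I)\big]}{r^n\,\mathbb E\big[\psi_\lambda^{y,\xi}(X_I)\mid Z=z_0\big]}\longrightarrow w(y,z_0)\,p_Z(z_0)\int_{\mathbb R^n}B(J_I(z_0)v)\,dv.\tag{7}$$
*The integral is finite and positive, and the modulus of the denominator is bounded below by a power of $\lambda$.*

*Proof.* By (6) with $w=1$ and $z=z_0$, the denominator equals $r^nA_\lambda(1+o(1))$. The integral is finite and positive because $J_I(z_0)$ is injective, $B\ge0$ and $B(0)=1$.

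By Lemma 1(b), $Q_\lambda(y)\subseteq\{|z-z_0|\le Cr\}$ for some $C$. Enlarge $C$ so that $B(J_I(z_0)v)=0$ for $|v|>C$. By Lemma 2(a), latent values outside this ball make a negligible contribution.

Inside the ball, write $z=z_0+rv$. Taylor's formula and $\xi^\top J_I(z_0)=0$ give
$$\frac{f_I(z)-y}{r}=J_I(z_0)v+O(r),\qquad\lambda\,\xi\cdot(f_I(z)-y)=O(\lambda r^2)=O(\lambda^{-1/3}).$$
By (6), $T(z)/A_\lambda\to w(y,z_0)B(J_I(z_0)v)$ uniformly over $|v|\le C$. Integrating against $p_Z(z_0+rv)\,r^n\,dv$ proves (7). ∎

To obtain (2), take $I=[m]\setminus\{i\}$. Apply (7) once with $w(x,z)=\int g\,dP_i(\cdot\mid z)$ and once with $w=1$, use Assumption 1, and divide.

### A.2 Proof of Theorem 1

**Step 1: the singular set.** Let $G$ be the union of the sets $S(z)$ over regular $z$. It is dense in $\Sigma$ by Assumption 3. By Lemma 1, it is open in $\Sigma$ and is an embedded $n$-manifold. Each $x\in G$ lies in $S(z)$ for exactly one $z$, which we call $\pi(x)$.

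Fix $x\in G$, and take $\xi$ from Lemma 1(a) with $I=[m]$. By Lemma 3, $|\mathbb E\psi_\lambda^{x,\xi}(X)|$ is bounded below by a power of $\lambda$. Suppose that $x\notin\hat\Sigma$. Since $\hat\Sigma$ is closed, $\hat Q_\lambda(x)$ is empty for large $\lambda$. Lemma 2(a), applied to $\hat\theta$, then shows that the same expectation is $O(\lambda^{-\infty})$, a contradiction.

Hence $G\subseteq\hat\Sigma$, and so $\Sigma\subseteq\hat\Sigma$. By symmetry, $\Sigma=\hat\Sigma$. The set $H=G\cap\hat G$ is open and dense in $\Sigma$. It is a manifold of both dimensions, so $n=\hat n$.

**Step 2: the conditional laws.** Let $x\in H$, $z=\pi(x)$ and $\hat z=\hat\pi(x)$. Choose branches with $x=f(z)=\hat f(\hat z)$. The column spaces of $J(z)$ and $\hat J(\hat z)$ both equal the tangent space of $\Sigma$ at $x$. Therefore $J_{-i}(z)$ and $\hat J_{-i}(\hat z)$ have the same left kernel, which contains a full vector by Lemma 1(a).

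We can thus apply (2) to both models with the same packet. Its right-hand side depends only on the law of $X$, so
$$P_i(\cdot\mid z)=\hat P_i(\cdot\mid\hat z)\quad\text{for every }i.$$

**Step 3: the map $h$.** At interior points, Assumption 2(i, ii) shows that $S_j(z)$ is exactly the singular support of $P_j(\cdot\mid z)$. Step 2 therefore gives $S(z)=\hat S(\hat z)$, and this set is contained in $H$. It follows that
$$h(\pi(x))=\hat\pi(x)$$
defines a bijection from $\mathcal Z^\circ=\pi(H)$ to $\hat{\mathcal Z}^\circ=\hat\pi(H)$.

On the open dense set of regular points, each branch is a local homeomorphism into $\Sigma$. Hence $\mathcal Z^\circ$ and $\hat{\mathcal Z}^\circ$ are open and dense. Locally $h=\hat f^{-1}\circ f$, so $h$ is a diffeomorphism.

Use $h$ to put the same local coordinates on both latent spaces, and apply (7) with $I=[m]$ and $w=1$. The left-hand sides agree in the two models, as do the Jacobians. The latent densities therefore agree, so $h$ carries $\mu|_{\mathcal Z^\circ}$ to $\hat\mu|_{\hat{\mathcal Z}^\circ}$.

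**Step 4: case i.** The set $\Sigma\setminus\hat G$ is covered by finitely many smooth images of a null subset of $\hat{\mathcal Z}$. It therefore has zero $n$-dimensional Hausdorff measure. A branch $f$ maps every regular point outside $\mathcal Z^\circ$ into this set. Since $f$ is locally bi-Lipschitz at regular points, those points form a null set. Thus $\mu(\mathcal Z^\circ)=1$, and likewise $\hat\mu(\hat{\mathcal Z}^\circ)=1$. Assumption 1 now gives equality of the joint laws.

**Step 5: case ii.** Let $z_k\in\mathcal Z^\circ$ converge to $z\in\mathcal Z$. The sets $\hat S(h(z_k))=S(z_k)$ are uniformly bounded, so $(h(z_k))$ is relatively compact by properness. Every limit point $\hat z$ satisfies $\hat S(\hat z)=S(z)$, and at most one point does so. Define $h(z)$ to be this point.

The same compactness argument shows that the extension is continuous. By symmetry, it is a homeomorphism. Near any $z$, continuity and distinctness of the singular points give $\hat f\circ h=f$ for a fixed pair of branches. The immersion $\hat f$ has a smooth local left inverse, so $h$ is smooth. The same holds for $h^{-1}$.

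The conditional laws and the interior densities agree on a dense set. By continuity they agree everywhere, and the joint laws coincide. ∎

### A.3 Proof of Theorem 2

Write $p_j(x\mid z)=q(x-f_j(z))$. Choose a nonempty open subset $U$ of the interior that contains no regular point. Since rank is lower semicontinuous, we may shrink $U$ so that every $J_I$ has constant rank on it.

We first record a construction that is used twice. Suppose that a nonzero smooth function $\varphi$, compactly supported in the interior of $\mathcal Z$, satisfies
$$(f_{-i})_*(\varphi\,\mu)=0,\tag{8}$$
where the star denotes the image measure. In particular, $\int\varphi\,d\mu=0$. Let $A$ be a smooth, compactly supported probability density. Keep the other conditional laws and set
$$\hat p_Z=(1+\delta\varphi)\,p_Z,\qquad\hat p_i(x\mid z)=\frac{p_i(x\mid z)+\delta\varphi(z)A(x)}{1+\delta\varphi(z)}.$$
For small $\delta>0$ these are positive probability densities. The density of $X$ changes by
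$$\delta A(x_i)\int\prod_{j\ne i}q(x_j-f_j(z))\,\varphi(z)\,\mu(dz),$$
which is zero by (8).

**Case 1: $\operatorname{rank}J_{-i}<n$ on $U$ for some $i$.** By the constant rank theorem, there are local coordinates $(u,v)$, with $\dim u\ge1$, in which $f_{-i}$ depends only on $v$. Choose a nonzero $\varphi$ with $\int\varphi\,p_Z\,du=0$ for every $v$. Then (8) holds.

**Case 2: every $J_{-i}$ has rank $n$, but $\operatorname{rank}J_{[m]\setminus\{i,j\}}\le n-d$ for some $i\ne j$.** The kernel of this last matrix has dimension at least $d$. Both $J_i$ and $J_j$ are injective on it, so its dimension is exactly $d$.

Choose local coordinates $(u,v)$, with $u\in\mathbb R^d$, in which $f_k$ depends only on $v$ for $k\ne i,j$. The matrices $\partial_uf_i$ and $\partial_uf_j$ are invertible. After shrinking the chart, $(u,v)\mapsto(f_i,v)$ and $(u,v)\mapsto(f_j,v)$ are diffeomorphisms onto their images.

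Take nonzero smooth functions $\varphi,\varphi'\ge0$ with disjoint compact supports in the chart, and define
$$A_v(x_i)=\int p_i(x_i\mid u,v)\,\varphi\,p_Z\,du,\qquad A'_v(x_j)=\int p_j(x_j\mid u,v)\,\varphi'\,p_Z\,du.$$
Choose $\varphi$ and $\varphi'$ so that $A_v$ and $A'_v$ are both nonzero for some $v$. Changing variables from $u$ to $f_i$ or $f_j$ shows that each of these functions is the convolution of $q$ with a smooth, compactly supported function. They are therefore smooth in $(x,v)$ and bounded by $Ce^{-|x|}$.

For small $\delta>0$, the functions
$$k_i=p_i-\delta\varphi'A_v,\qquad k_j=p_j+\delta\varphi A'_v$$
are positive. Let $c_i(z)$ and $c_j(z)$ be their integrals in $x$, and put
$$\hat p_i=k_i/c_i,\qquad\hat p_j=k_j/c_j,\qquad\hat p_Z=c_ic_j\,p_Z.$$
Since $\varphi\varphi'=0$, for every $v$ we have
$$\int(\hat p_i\hat p_j\hat p_Z-p_ip_jp_Z)\,du=\delta A_v(x_i)A'_v(x_j)-\delta A_v(x_i)A'_v(x_j)=0.$$
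The other conditional laws depend only on $v$, so the law of $X$ is unchanged. In particular, $\hat p_Z$ integrates to one. It differs from $p_Z$ wherever $\varphi>0$ and $A'_v\ne0$.

**Case 3: all rank conditions hold on $U$.** Shrink $U$ so that every $f_{-i}$ embeds it. Part (b) of Definition 1 fails at each $z\in U$, so $f_{-i}(z)\in f_{-i}(\mathcal Z\setminus U)$ for some $i$. These images are closed, by properness. Hence a single $i$ works on a nonempty open set $U'$, which we may take to have compact closure in $U$. The set $W=f_{-i}(U')$ is an $n$-manifold.

Let $E$ consist of the boundary of $\mathcal Z$ and the points where $\operatorname{rank}J_{-i}<n$. Its image under $f_{-i}$ is closed. By the area formula, this image has zero $n$-dimensional Hausdorff measure, so it meets $W$ in a nowhere dense set.

Cover $\mathcal Z\setminus(U\cup E)$ by countably many compact coordinate balls that are disjoint from $U'$ and are embedded by $f_{-i}$. By Baire's theorem, the image of one such ball $V$ contains $f_{-i}(U'')$ for some nonempty open $U''\subseteq U'$. The map
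$$\rho=(f_{-i}|_V)^{-1}\circ f_{-i}$$
is a diffeomorphism from $U''$ onto an open subset of $V$. Take a nonzero measure $\omega$ with a smooth density compactly supported in $U''$, and define $\varphi$ by $\varphi\mu=\omega-\rho_*\omega$. Then $\varphi\ne0$, and (8) holds.

**The new model satisfies Assumption 2.** In every case, a modified conditional density has the form $c(z)[q(x-f_j(z))+R(x,z)]$, with $c>0$ and $R$ smooth. It is unchanged outside a compact set of latent values. Part i follows, and part iii is unchanged. Part ii holds because, locally uniformly in $z$,
$$a(z,t)=c(z)(1+|t|^2)^{-(d+1)/2}+O(|t|^{-\infty}).$$
Finally, $\hat p_Z\ne p_Z$ and $f$ is an embedding, so the law of $f(Z)$ has changed. ∎

### A.4 Proof of Theorem 3

At a regular point, Lemma 1(a) gives a nonzero left null vector of the matrix $J_{-i}$, which has rank $n$. Hence $D-d_i>n$ for every $i$, which is (3).

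For the converse, adding $\Lambda Z$ replaces each branch $f(z)$ by $f(z)+\Lambda z$ and leaves the transforms $a(z,t)$ unchanged. Since $\mathcal Z$ is compact, Assumptions 1 and 2 persist.

Fix an interior point $z$. For almost every $\Lambda$, every set of rows of $J(z)+\Lambda$ has maximal rank, for every branch. Deleting view $i$ then leaves rank $n$. Deleting views $i$ and $j$ leaves rank $\min\{n,D-d_i-d_j\}$, which exceeds $n-d_j$ by (3). This is part (a) of Definition 1.

If part (b) fails, there are $i$, branches $f,f'$ and $z'\ne z$ such that
$$\Lambda_{-i}(z'-z)=f_{-i}(z)-f'_{-i}(z').$$
Suppose that $z'_k\ne z_k$, and fix all columns of $\Lambda_{-i}$ except the $k$-th. The equation expresses the $k$-th column as a smooth function of $z'$. That column therefore lies in a smooth image of an $n$-dimensional set, which is null in $\mathbb R^{D-d_i}$ by (3). There are finitely many choices of $i,k,f,f'$.

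Thus each interior $z$ is regular for almost every $\Lambda$. The set of exceptional pairs $(z,\Lambda)$ is $\sigma$-compact, hence measurable, and Fubini's theorem completes the proof. ∎

### A.5 Proof of Theorem 4

Let $\Phi$ and $\Phi_j$ be the characteristic functions of $Y$ and $Y_j$. They are entire and of exponential type. Near the origin, divide the characteristic function of $X$ by the product of its marginal characteristic functions. The factors coming from $\eta$ cancel, so $\Phi/\prod_j\Phi_j=\hat\Phi/\prod_j\hat\Phi_j$ there. By analytic continuation,
$$\Phi\prod_j\hat\Phi_j=\hat\Phi\prod_j\Phi_j\quad\text{on }\mathbb C^D.\tag{9}$$

Fix $j$ and $t^0\in\mathbb C^{d_j}$. We claim that $\hat\Phi(t^0,\cdot)$ is not identically zero. Otherwise the complex measure $\mathbb E[e^{\mathrm it^0\cdot\hat Y_j};\hat Y_{-j}\in\cdot\,]$ would vanish. Apply (2) with a bounded continuous $g$ equal to $e^{\mathrm it^0\cdot y}$ on the support of $\hat Y_j$. This gives $\mathbb E[e^{\mathrm it^0\cdot\hat Y_j}\mid\hat Z=z]=0$ at all regular points. By continuity it holds at all points, contradicting condition ii.

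We can therefore choose $t_{-j}$ with $\hat\Phi(t^0,t_{-j})\prod_{k\ne j}\Phi_k(t_k)\ne0$. By (9), the meromorphic function $\Phi_j/\hat\Phi_j$ is holomorphic near $t^0$. Since $t^0$ is arbitrary and the two models can be interchanged, this quotient is entire and has no zeros.

Write $\hat\Phi_j=e^{L_j}\Phi_j$, with $L_j$ entire and $L_j(0)=0$. On each complex line through the origin, $\Phi_j$ and $\hat\Phi_j$ have order at most one and the same zeros. By Hadamard's factorization theorem, $L_j$ is linear on each such line, and hence linear. Differentiating at zero gives
$$L_j(t)=\mathrm i\,c_j\cdot t,\qquad c_j=\mathbb E\hat Y_j-\mathbb EY_j.$$
Now (9) yields $\hat Y\overset d=Y+c$.

Finally, $\Phi_j$ is nonzero on a dense subset of $\mathbb R^{d_j}$. Cancelling it from the characteristic function of $X_j$ gives $\hat\eta_j\overset d=\eta_j-c_j$. ∎

### A.6 Proof of Theorem 5

An expectation under (4) is an expectation under the product model with the extra factor $w(X,Z)$. Lemmas 2 and 3 allow this factor. Since $w>0$, Step 1 of Appendix A.2 applies in environment $0$, with the points overdetermined by $[m]$ in place of the regular points. It gives $f(\mathcal Z)=\hat f(\hat{\mathcal Z})$, so $h=\hat f^{-1}\circ f$ is a diffeomorphism.

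Let $z$ and $h(z)$ be overdetermined in their respective models. This holds on a dense open set. Let $\xi$ be a full normal vector at $y=f(z)$. In the first model, Lemma 3 gives
$$\frac{\mathbb E[\psi_\lambda^{y,\xi}(X)\mid u]}{\mathbb E[\psi_\lambda^{y,\xi}(X)\mid 0]}\longrightarrow\frac{p(z\mid u)}{p(z\mid0)}.$$
In the second model, the same ratio converges to $\hat p(h(z)\mid u)/\hat p(h(z)\mid0)$. Continuity gives (5).

Now write $z=h^{-1}(\hat z)$. By (5) and condition i, $\sum_i\ell_{iu}(z_i(\hat z))$ is a sum of functions of single coordinates of $\hat z$. Differentiating in $\hat z_a$ and $\hat z_b$, with $a\ne b$, gives
$$\sum_i\big[\ell_{iu}''(z_i)\,\partial_az_i\,\partial_bz_i+\ell_{iu}'(z_i)\,\partial_a\partial_bz_i\big]=0,\qquad u=1,\dots,2n.$$
Condition ii forces $\partial_az_i\,\partial_bz_i=0$ for all $i$ and all $a\ne b$. Each row of the invertible Jacobian of $h^{-1}$ therefore has exactly one nonzero entry. The resulting permutation is locally constant, hence constant on $\mathbb R^n$. ∎

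### A.7 Proof of Theorem 6

Put $I=[m]\setminus\{i\}$, $\beta=\sum_{j\in I}\beta_j$ and $\kappa=r^n\lambda^{-\beta}$. The choice of $\gamma$ gives $\tau\le r\kappa$. Also, $\lambda$ lies between a positive power of $N$ and $N$, so $O(\lambda^{-\infty})=o(\tau)$.

The packets are bounded by one and are $O(\lambda)$-Lipschitz in $(y,\xi)$. Apply Hoeffding's inequality on a grid of mesh $N^{-2}$ in $K\times\Xi$. With probability tending to one, the empirical means of $\psi_\lambda^{y,\xi}$ and $g\psi_\lambda^{y,\xi}$ are all within $\tau/2$ of their expectations. We work on this event.

If $\operatorname{dist}(y,\Sigma_I)>2\sqrt m\,r$, then $Q_\lambda(y)$ is empty. Lemma 2(a) then shows that $y\notin\widetilde\Sigma$. For $y_0$ and a normal vector $\xi\in\Xi$, Lemma 3 gives
$$|\mathbb E_N\psi_\lambda^{y_0,\xi}|\ge c\kappa\gg\tau.$$
Hence $y_0\in\widetilde\Sigma$. This pair $(y_0,\xi)$ is feasible whenever $|x-y_0|\le Mr$, so the denominator of $\widetilde g(x)$ has modulus at least $c\kappa$.

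Every feasible $y$ satisfies $|y-y_0|\le2Mr$. By Lemma 1(b), $Q_\lambda(y)$ lies in a ball of radius $Cr$ around $z_0$. On this ball, (6) with $w=1$ gives $|T(z)|\le C\lambda^{-\beta}$, uniformly over $\xi\in\Xi$.

Let $g_0=\mathbb E[g(X_i)\mid Z=z_0]$. Conditional independence, the Lipschitz condition and Lemma 2(a) give
$$\big|\mathbb E\big[(g(X_i)-g_0)\,\psi_\lambda^{y,\xi}(X_I)\big]\big|\le Cr\kappa+O(\lambda^{-\infty}).$$
The empirical version differs by $O(\tau)=O(r\kappa)$. Dividing by the denominator gives $|\widetilde g(x)-g_0|\le Cr$. ∎
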